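# Maxima of Skew Polar Triangular Arrays: Every Bivariate Max-Stable Law Occurs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hashorva and Ling found the limit of the componentwise maxima of half-skew arrays generated by $R(\cos\Theta,\sin\Theta)$ with a uniform angle $\Theta$. We show that, for a suitable radius and an independent non-uniform angle, every bivariate max-stable law with Gumbel margins is such a limit along the full sequence. The angle has a smooth density and the radius is in the Gumbel max-domain of attraction. The example departs from the Gaussian radial tail and from the Hüsler–Reiss condition only by factors that grow arbitrarily slowly. For radii with the Gaussian scaling function, we prove that neither departure can be removed.

*Key words and phrases:* maxima of triangular arrays; polar random vectors; half-skew arrays; Gumbel max-domain of attraction; Hüsler–Reiss condition; conditional limit laws.

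## 1 Introduction

Hüsler and Reiss [9] studied bivariate Gaussian triangular arrays whose correlations satisfy
$$\lim_{n\to\infty}(1-\rho_n)\ln n=\lambda^2\in[0,\infty).\tag{1.1}$$
They proved that the normalized row maxima converge to a max-stable distribution function (df) $H_\lambda$ with margins $\Lambda(x)=\exp(-e^{-x})$. Hashorva [5] extended this to elliptical arrays, and Hashorva and Ling [8] examined the effect of skewing.

To describe their model, let
$$(X,Y)=R(\cos\Theta,\sin\Theta),\qquad Z_n=\rho_n|X|+\sqrt{1-\rho_n^2}\,Y,\tag{1.2}$$
where the radius $R>0$ has df $F$ and is independent of $\Theta$. Write $(M_{n1},M_{n2})$ for the componentwise maximum of $n$ independent copies of $(X,Z_n)$. Suppose that $F$ is in the Gumbel max-domain of attraction (MDA) with scaling function $w$, that is,
$$\lim_{u\uparrow x_F}\frac{\bar F(u+x/w(u))}{\bar F(u)}=e^{-x},\qquad x\in\mathbb R.\tag{1.3}$$
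Here $\bar F=1-F$ and $x_F$ is the upper endpoint. Let $b_n$ be the $(1-1/n)$-quantile of $X$ and put $a_n=1/w(b_n)$. If $\Theta$ is uniform and $(1-\rho_n)b_n/a_n\to2\lambda^2$, then Theorem 2.1 of [8] gives
$$\lim_{n\to\infty}\mathbb P\{M_{n1}\le b_n+a_nx,\ M_{n2}\le c_n+a_nz\}=H(x,z),\qquad x,z\in\mathbb R,\tag{1.4}$$
with $c_n=b_n+a_n\ln2$ and $H(x,z)=H_\lambda(x,z+\ln2)\Lambda(z+\ln2)$.

Remark 2.4 d) of [8] proposes an extension to angles that satisfy a regular variation condition. We ask how far such an extension can go. Which limits are compatible with the independence of $R$ and $\Theta$?

Earlier work suggests a small parametric family. Weighted Dirichlet arrays are treated in [6], and extended skew-normal arrays lead to a skewed Hüsler–Reiss family [3]. The closest results concern the law of $Y$ given that $X$ is large [2, 4, 7]. If the angular density is regularly varying at $0$ with index $p>-1$, the limit density is a multiple of $|t|^pe^{-t^2/2}$ on each half-line, whatever the radius in the Gumbel MDA.

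Theorem 2.1 shows that for general angles every bivariate max-stable law occurs. The vector $(X,Y)$ depends on the target law but not on $n$, so the rows differ only through $\rho_n$. Its radius has the Gaussian scaling function $w(x)=x$. Within this class of radii, Theorem 2.4 shows that the two quantitative bounds in Theorem 2.1 cannot be replaced by a bounded tail factor or by (1.1). We do not treat radii in the Weibull MDA.

Section 2 states the results and Section 3 gives two examples. Section 4 contains the construction and the proofs, except for one lemma, which is proved in the Appendix.

## 2 Main Results

A bivariate df $H$ with margins $\Lambda$ is max-stable if and only if
$$H(x,z)=\exp\bigl(-\ell(e^{-x},e^{-z})\bigr),\qquad \ell(\alpha,\beta)=\mathbb E\max\bigl(\alpha U,\beta(2-U)\bigr),\tag{2.1}$$
for some random variable $U\in[0,2]$ with mean one; see [10, Chapter 5]. In particular $\ell(\alpha,\beta)\ge\max(\alpha,\beta)$. From now on $x_F=\infty$.

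### 2.1 Attainable limits

**Theorem 2.1.** *Let $H$ be given by (2.1), and let $L$ be any positive function with $L(x)\to\infty$ as $x\to\infty$. There exist independent $R$ and $\Theta$, constants $c_n$, and $\rho_n\in(0,1)$ with $\rho_n\to1$, such that (1.4) holds and:*

*a) $F$ is absolutely continuous, satisfies (1.3) with $w(x)=x$, and $|\ln\bar F(x)+x^2/2|\le L(x)$ for all large $x$;*

*b) $\Theta$ has a $C^\infty$ density on $(-\pi,\pi)$ that vanishes outside $[0,\pi/4]$;*

*c) $(1-\rho_n)\ln n\le L(n)$ for all large $n$.*

**Corollary 2.2.** *Let $W$ be a real random variable with $\mathbb Ee^W<\infty$. There exist independent $R,\Theta$ satisfying a) and b), and functions $A(u)$ and $B(u)>0$, such that conditionally on $X>u$,*
$$\Bigl(u(X-u),\ \frac{Y-A(u)}{B(u)}\Bigr)\xrightarrow{d}(E,W),\qquad u\to\infty,$$
*where $E$ is unit exponential and independent of $W$.*

**Remark 2.3.** a) Since $X>0$ in Theorem 2.1, the result also covers the skew array $(|X|,Z_n)$ and the linear array $(X,\rho_nX+\sqrt{1-\rho_n^2}\,Y)$.

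b) If $(X,Y)\stackrel d=(-X,Y)$, as in [8], then for $t>0$
$$\mathbb P\{X>t\text{ or }Z_n>t'\}=\tfrac12\mathbb P\{|X|>t\text{ or }Z_n>t'\}+\tfrac12\mathbb P\{Z_n>t'\}.$$
Replace the angle of Theorem 2.1 by $\pi-\Theta$ with probability $1/2$, and $b_n$ by $b_n-a_n\ln2$. The limit becomes $H(x,z+\ln2)\Lambda(z+\ln2)$. Thus $H_\lambda$ in the formula of [8] can be replaced by any df of the form (2.1).

### 2.2 Sharpness

Let $W_*$ be uniform on the interval of length one for which $\mathbb Ee^{W_*}=1$. Let $H_*$ be the max-stable df with $\ell(\alpha,\beta)=\mathbb E\max(\alpha,\beta e^{W_*})$.

**Theorem 2.4.** *Let $F$ satisfy (1.3) with $w(x)=x$. Let $\Theta$ be any angle independent of $R$ with $\mathbb P\{\cos\Theta>0\}>0$, and let $\rho_n\to1$. Suppose that one of the following holds:*

*a) for some $\varsigma\in\mathbb R$, the function $\ln\bar F(x)+x^2/2-\varsigma\ln x$ is bounded as $x\to\infty$;*

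*b) the Hüsler–Reiss condition (1.1) is satisfied.*

*Then no increasing affine normalization of the components of $(M_{n1},M_{n2})$ converges in distribution to $H_*$.*

## 3 Examples

**Example 3.1** (Logistic limits). For $p>1$, take $\ell(\alpha,\beta)=(\alpha^p+\beta^p)^{1/p}$. Theorem 2.1 gives an array with this logistic limit. Its symmetrized version in Remark 2.3 b) has the asymmetric logistic limit
$$\exp\Bigl(-\bigl(e^{-px}+2^{-p}e^{-pz}\bigr)^{1/p}-\tfrac12e^{-z}\Bigr).$$

**Example 3.2** (Kotz type tails). Suppose that $\bar F(x)\sim Cx^\varsigma e^{-x^2/2}$, which includes the Gaussian radius. By Theorem 2.4, no angle charging the right half-plane and no sequence $\rho_n\to1$ produce $H_*$. By Theorem 2.1, $H_*$ does occur for a radius with the same scaling function and
$$\frac{e^{-x^2/2}}{\ln\ln x}\le\bar F(x)\le e^{-x^2/2}\ln\ln x\qquad\text{for all large }x.$$
So, unlike in the case of a uniform angle, the scaling function does not determine the possible limits.

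## 4 Proofs

We first construct $R$ and $\Theta$. The idea is as follows. With a Gaussian radius, our $\cot\Theta$ would be approximately $N(s,1)$ given $X>s^2/2$. We split this normal law into shifted copies of a much narrower law that encodes $H$, and record the shift in the fine digits of $-\ln\cos\Theta$. An oscillation of $\bar F$ reads these digits and retains one copy.

Each splitting is accurate only for a short range of $s$, so each range receives its own splitting and frequency. Extra components of very small mass, selected by a second oscillation, connect consecutive splittings. They ensure that two distant copies never compete, which gives convergence along the full sequence.

**Parameters.** Write $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the distance to the nearest integer. Choose a positive $C^1$ function $f\uparrow\infty$ such that, for large $t$,
$$0\le f'(t)\le1/t,\qquad f(t)\le\min\bigl(\ln\ln t,\ L(t)^{1/40}\bigr).$$
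Then $f(t')=f(t)+O(1)$ when $\ln(t'/t)$ is bounded. Moreover, each fixed power of $f$ varies by $o(1)$ on $[t-\sqrt t,t+\sqrt t]$.

Fix a large $s_1$ and put
$$\sigma_j=f(s_j),\qquad s_{j+1}=s_j+\sigma_j^{-4},\qquad N_j=\lceil\sigma_j^4\rceil.$$
Clearly $s_j\to\infty$. For $\gamma\in\mathbb T$ and $0\le l\le N_j$ define
$$m_{jl}(\gamma)=s_j+(1-l/N_j)\,\sigma_j^2\,(4\|\gamma\|-1).$$

With $U$ from (2.1), let $U_j=(1-1/\sigma_j)U+1/\sigma_j$. Let $W_j$ have the law of $\ln((2-U_j)/U_j)$ under the probability measure $U_j\,d\mathbb P$, and put $\zeta_j=-W_j/\sigma_j$. Since $|W_j|\le\ln(2\sigma_j)$ and $|U_j-U|\le1/\sigma_j$,
$$|\zeta_j|\le\sigma_j^{-1/2},\qquad \bigl|\mathbb E\max(\alpha,\beta e^{-\sigma_j\zeta_j})-\ell(\alpha,\beta)\bigr|\le\ell(\alpha,\beta)/\sigma_j.\tag{4.1}$$

**A marked measure.** A marked point consists of a position $y\ge1$ and marks $\boldsymbol\gamma=(\gamma_j,\xi_j)_{j\ge1}$ in $\mathbb T$. On marked points define
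$$\nu=\nu_0+\sum_{j\ge1}\sum_{l=1}^{N_j}\nu_{jl}$$
as follows.

Under $\nu_0$, the position is distributed according to Lebesgue measure and every $\xi_j$ is $0$. Given $y$, the $\gamma_j$ are independent. To generate $\gamma_j$, draw $\zeta$ from the law proportional to $e^{(y-s_j)\zeta}\,\mathbb P\{\zeta_j\in d\zeta\}$.

- If $|y-\zeta-s_j|\le\sigma_j^2$, choose $\gamma_j$ uniformly among the solutions of $m_{j0}(\gamma)=y-\zeta$.
- Otherwise choose $\gamma_j$ uniformly on $\{\gamma:|m_{j0}(\gamma)-s_j|\le1\}$.

For $\nu_{jl}$, take $\gamma$ uniform on $\mathbb T$ and independent of $\zeta_j$. Set
$$y=m_{jl}(\gamma)+\zeta_j,\qquad\gamma_j=\gamma_{j+1}=\gamma,\qquad\xi_j=l\sigma_j^{-23},$$
and let all other marks be $0$. The measure $\nu_{jl}$ is the law of this point multiplied by $\exp(-\sigma_j^{10}l^2+(y-s_j)^2/2)$.

Each $\nu_{jl}$ lives on $|y-s_j|\le\sigma_j^2+1$ and has mass at most $\exp(-\sigma_j^{10}l^2+\sigma_j^4)$. Only $O(f(t)^{24})$ indices $j$ contribute to $|y-t|\le f(t)^{20}$. Hence
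$$(\nu-\nu_0)\{|y-t|\le f(t)^{20}\}\le e^{-f(t)^{10}/2}\ \text{ for large }t,\qquad\sup_t\nu\{|y-t|\le1\}<\infty.\tag{4.2}$$

**Frequencies.** Choose $\omega_1,\omega_1',\omega_2,\omega_2',\dots$ successively, with
$$\sigma_j^{40}s_j^3\le\omega_j,\omega_j'\le e^{\sigma_j^{25}}s_j^3=s_j^{3+o(1)}.\tag{4.3}$$
We require each frequency of index $j$ to differ by a factor of at least $\sigma_j^{40}$ from every earlier frequency whose index $i$ satisfies $s_j-s_i\le4\sigma_j^{20}$. There are $O(\sigma_j^{24})$ such frequencies. On the logarithmic scale they exclude a set of length $O(\sigma_j^{24}\ln\sigma_j)$, so the choice is possible when $s_1$ is large.

**The angle.** Put $T(y)=\frac12\ln(1+y^{-2})$. Then $T(\cot\theta)=-\ln\cos\theta$ for $0<\theta<\pi/2$, and $-T'(y)\sim y^{-3}$. Call $j$ *active at* $y$ if $|y-s_j|\le2\sigma_j^{20}$.

For a marked point with large $y$, list the finitely many active frequencies in increasing order. The first is at least $f(y)^{40}y^3/2$, and consecutive ratios are at least $f(y)^{40}/2$. Start from $t=T(y)$ and go through the list. At each frequency, increase $t$ by the least amount that gives $\omega_jt=\gamma_j$, respectively $\omega_j't=\xi_j$, in $\mathbb T$.

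Each increment is less than the reciprocal of its frequency. The total increment is therefore $O(f(y)^{-40}y^{-3})$, and later steps disturb each congruence by $O(f(y)^{-40})$. Let $\hat y=T^{-1}(t)$ for the final $t$. For the remaining bounded range of $y$, let $\hat y=y$.

Attach to each point an independent variable $J$ with a $C^\infty$ density $p_J$ supported in $[0,1]$, and keep the notation $\nu$. Put $y^*=\hat y+J/y\ge1$. The added term changes $T$ by $O(y^{-4})$. By (4.3), uniformly over marked points and active $j$,
$$|y^*-y|+\|\omega_jT(y^*)-\gamma_j\|+\|\omega_j'T(y^*)-\xi_j\|=O(f(y)^{-40}).\tag{4.4}$$

Let $\Theta$ have the law of $\operatorname{arccot}y^*$ under the probability measure $C_0e^{-y^{*2}/8}\,\nu$. The density of $\cot\Theta$ at $t$ is
$$C_0e^{-t^2/8}\int y\,p_J\bigl(y(t-\hat y)\bigr)\,d\nu.$$
By (4.2) it is smooth, and each derivative is bounded by a polynomial times $e^{-t^2/8}$. This proves property b).

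**The radius.** For $d\in[-4,4]$ and $v\in\mathbb T$, put
$$D(d,v)=d+2\cos2\pi v,\qquad\chi(d,v)=\min\Bigl(1,\max\Bigl(0,\frac{1+D(d,v)}2\Bigr)\Bigr),$$
$$S(d,v)=4\min(1,4-|d|)\int_0^v\Bigl(1-\frac{D(d,v')^2}{d^2+2}\Bigr)dv'.$$
The integrand has mean zero, so $S$ is well defined on $\mathbb T$. Both $S$ and $\chi$ are Lipschitz, and $\partial_v^2S$ is bounded. Also $S(\pm4,\cdot)=0$, $\chi(-4,\cdot)=0$ and $\chi(4,\cdot)=1$. Considering $|D|\le1$ and $|D|>1$ separately shows that at every point
$$\partial_vS\ge2\qquad\text{or}\qquad\chi\in\{0,1\}.\tag{4.5}$$

Let $r_j=\ln(s_j^2/2)$. For $r\in[r_j,r_{j+1}]$, let $d$ be the image of $r$ under the increasing affine map onto $[-4,4]$. Define
$$K(r,\boldsymbol\gamma)=2N_j\sigma_j^{33}S(d,\xi_j)-(1-\chi(d,\xi_j))\sigma_j^9\|\gamma_j\|-\chi(d,\xi_j)\sigma_{j+1}^9\|\gamma_{j+1}\|.$$
The definitions agree at common endpoints. On $[r_j,r_{j+1}]$, both $K$ and its Lipschitz constant in the marks are $O(\sigma_j^{37})$. Its Lipschitz constant in $r$ is $O(\sigma_j^{41}s_j)$.

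Write $\boldsymbol\omega r=(\omega_jr,\omega_j'r)_{j\ge1}$ modulo one. For large $r$ set
$$\bar F(e^r)=\exp\bigl(-e^{2r}/2+K(r,\boldsymbol\omega r)\bigr).\tag{4.6}$$
By (4.3), the almost everywhere derivative of $r\mapsto K(r,\boldsymbol\omega r)$ is at most $s_j^{3+o(1)}$ in absolute value, while $e^{2r}\sim s_j^4/4$. Thus (4.6) is the tail of an absolutely continuous df on $(0,\infty)$ with hazard rate $(1+o(1))x$. Together with the bound on $K$, this proves property a).

In what follows $u\to\infty$ and $s=\sqrt{2u}$. The index $j$ is determined by $s_j\le s<s_{j+1}$, and $\sigma=\sigma_j$. Put
$$Q(y)=e^{-(y-s^2/y)^2/8},\qquad\mu=\mathbf 1\{|y-s|\le\sigma^{20}\}\,Q(y)\,e^{K(\ln u,\,\boldsymbol\omega\ln u+\boldsymbol\gamma)}\,\nu.$$
We write $|\mu|$ for the total mass. The bound on $K$ gives $\ln|\mu|=O(\sigma^{37})$.

**Lemma 4.1.** *There is $m=m(u)$ with $|m-s_j|\le\sigma^2$ such that, uniformly in $\alpha,\beta\ge0$,*
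$$\int\max\bigl(\alpha,\beta e^{-\sigma(y-m)}\bigr)\,d\mu=(1+o(1))\,\ell(\alpha,\beta)\,|\mu|.\tag{4.7}$$

**Proof of Theorem 2.1.** Put $\varepsilon=2\sigma/u$, so that $\varepsilon u^2=\sigma s^2$. Fix $x,z\in(-\infty,\infty]$, not both infinite, and consider
$$\mathcal E=\{X>ue^{x/u^2}\}\cup\{X+\varepsilon Y>u(1+\varepsilon/m)e^{z/u^2}\}.$$
Since $X=Re^{-T(y^*)}$ and $Y=X/y^*$, this is the event $\{\ln R>r\}$, where
$$r=\ln u+T(y^*)+\frac{\Delta}{u^2},\qquad\Delta=\min\Bigl(x,\ z+u^2\ln\frac{1+\varepsilon/m}{1+\varepsilon/y^*}\Bigr).$$
Hence $\mathbb P(\mathcal E)=C_0\int e^{-y^{*2}/8}\bar F(e^r)\,d\nu$. We use the relations
$$u^2\ln\frac{1+\varepsilon/m}{1+\varepsilon/y^*}=\sigma(y^*-m)\frac{s^2}{my^*}(1+O(\varepsilon)),\tag{4.8}$$
$$\exp\Bigl(-\frac{y^{*2}}8-\frac{u^2}2(1+y^{*-2})\Bigr)=e^{-(u^2+u)/2}Q(y^*).\tag{4.9}$$

First let $|y-s|\le\sigma^{20}$. By (4.4) and (4.8), uniformly in this range,
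$$\Delta=\min(x,z+\sigma(y-m))+o(1)=O(\sigma^{21}),\qquad Q(y^*)\sim Q(y),$$
$$e^{2r}/2=u^2(1+y^{*-2})/2+\Delta+o(1).$$
Since $r-\ln u=O(s^{-2})$, we have $K(r,\boldsymbol\omega r)=K(\ln u,\boldsymbol\omega r)+o(1)$.

The function $K(\ln u,\cdot)$ involves only the indices $j$ and $j+1$, and both are active at $y$. By (4.3) and (4.4), the corresponding entries of $\boldsymbol\omega r$ and $\boldsymbol\omega\ln u+\boldsymbol\gamma$ differ by $O(\sigma^{-40})$. Therefore
$$K(r,\boldsymbol\omega r)=K(\ln u,\boldsymbol\omega\ln u+\boldsymbol\gamma)+o(1).$$
By (4.9) and Lemma 4.1, this range contributes
$$(1+o(1))\,C_0e^{-(u^2+u)/2}\,|\mu|\,\ell(e^{-x},e^{-z})\tag{4.10}$$
to $\mathbb P(\mathcal E)$.

Now let $|y-s|>\sigma^{20}$, and put $q=|y^*-s|(1+s/y^*)\ge|y-s|/2$. Then $Q(y^*)=e^{-q^2/8}$, and (4.8) gives $\Delta=O(\sigma q)$. The inequality $e^t\ge1+t$ yields
$$e^{2r}/2\ge u^2(1+y^{*-2})/2-2|\Delta|.$$
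Also $r-\ln u=O(1)$, so $K(r,\cdot)=O(\sigma^{37})$. For large $u$ the integrand is thus at most
$$e^{-(u^2+u)/2}\exp\bigl(-q^2/8+O(\sigma q+\sigma^{37})\bigr)\le e^{-(u^2+u)/2}e^{-(y-s)^2/40}.$$
By (4.2), the last factor has integral $O(e^{-\sigma^{40}/50})=o(|\mu|)$ over this range.

So $\mathbb P(\mathcal E)$ is given by (4.10). Dividing by the case $x=0$, $z=\infty$, we obtain
$$\mathbb P(\mathcal E)/\mathbb P\{X>u\}\to\ell(e^{-x},e^{-z}).\tag{4.11}$$

Take $u=b_n$, so that $\mathbb P\{X>u\}=1/n$ and $b_n^2\sim2\ln n$. Define
$$\rho_n=(1+\varepsilon^2)^{-1/2},\qquad c_n=\rho_nb_n(1+\varepsilon/m).$$
Then $Z_n=\rho_n(X+\varepsilon Y)$ and $c_n\sim b_n$. The thresholds for $X$ and $Z_n$ in $\mathcal E$ are $b_n+a_n(x+o(1))$ and $c_n+a_n(z+o(1))$. Monotonicity, the continuity of $\ell$ and (4.11) give (1.4). Finally, $(1-\rho_n)\ln n\sim\sigma^2\le f(n)^2$, which proves c). $\square$

**Proof of Corollary 2.2.** After a shift we may assume that $\mathbb Ee^W=1$. Apply the construction to $\ell(\alpha,\beta)=\mathbb E\max(\alpha,\beta e^W)$. For $x\ge0$,
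$$e^{-x}+e^{-z}-\ell(e^{-x},e^{-z})=\mathbb E\min(e^{-x},e^{W-z})=\mathbb P\{E>x,\ E+W>z\}.\tag{4.12}$$
By (4.11) and inclusion–exclusion, conditionally on $X>u$,
$$\bigl(u(X-u),\ u(X-u)+2\sigma(Y-u/m)\bigr)\xrightarrow d(E,E+W).$$
Subtracting the coordinates completes the proof. $\square$

**Proof of Theorem 2.4.** Assume that convergence to $H_*$ holds. On $\{\cos\Theta>0\}$ put $\tau=\tan\Theta$ and $T=\frac12\ln(1+\tau^2)$. Let $\eta$ be the law of $\tau$ on this event, and let $t_0$ be the essential infimum of $T$. Given $X>u>0$, the law of $\tau$ is
$$P_u(d\tau)\propto\bar F(ue^T)\,\eta(d\tau).$$
By the von Mises representation [10, Proposition 1.4], $\bar F$ is asymptotically equal to a continuous tail with hazard rate $(1+o(1))x$. In particular $\ln\bar F(x)\sim-x^2/2$, and $T\to t_0$ in $P_u$-probability.

*Step 1: the conditional law is asymptotically uniform.* By (1.3), given $\tau$ and $X>u$, the variable $e^{2T}u(X-u)$ converges to $E$ uniformly in $\tau$. By convergence of types, we may normalize $M_{n1}$ with the quantile $b_n\sim e^{-t_0}\sqrt{2\ln n}$ and the scale $\tilde a_n=e^{-2t_0}/b_n$. Let $a_n',b_n'$ normalize $M_{n2}$.

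Put $E_n=(X-b_n)/\tilde a_n$ and $\bar\rho_n=\sqrt{1-\rho_n^2}$. On $X>b_n$,
$$\frac{Z_n-b_n'}{a_n'}=\frac{\tilde a_n}{a_n'}(\rho_n+\bar\rho_n\tau)E_n+V_n,\qquad V_n=\frac{b_n(\rho_n+\bar\rho_n\tau)-b_n'}{a_n'}.$$
By (4.12), $E_n$ and the left side converge jointly to $(E,E+W_*)$, conditionally on $X>b_n$.

Here $\rho_n+\bar\rho_n\tau\to1$ in probability, and $E_n$ is asymptotically exponential given $\tau$. Tightness therefore forces $\tilde a_n/a_n'$ to be bounded and $V_n$ to be tight. Every subsequential limit has the form $(E,aE+V)$ with $V$ independent of $E$. Hence $a=1$ and $V\stackrel d=W_*$.

For $u\in[b_n,b_{n+1})$, the laws $P_u$ and $P_{b_n}$ differ by $o(1)$ in total variation. Put $B(u)=\tilde a_n/(b_n\bar\rho_n)$ on this interval. Then, for a suitable $A(u)$,
$$(\tau-A(u))/B(u)\ \text{ converges under }P_u\text{ to the uniform law on }[0,1].\tag{4.13}$$
Under b), $uB(u)\to B_0$ for some $B_0\in(0,\infty]$.

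From now on we use the continuous version of $\bar F$ in $P_u$. This preserves (4.13) and makes $P_u$ continuous in $u$.

*Step 2: exponential tilting.* This step is related to the rigidity of limit types in exponential families [1]. Suppose that $u_i\to\infty$ and either a) holds, or
$$u_i(|A(u_i)|+B(u_i))=O(1)\quad\text{and}\quad\liminf u_iB(u_i)>0.\tag{4.14}$$
Write $A,B$ for the values at $u_i$, and put $V=(\tau-A)/B$ and $I=\{-1\le V\le2\}$. Along a subsequence,
$$q_i(v)=\frac{Av+Bv^2/2}{|A|+B}$$
converges to a nonconstant polynomial $q$.

Fix $\Gamma>0$ and define $u_i'>u_i$ by $(u_i'^2-u_i^2)B(|A|+B)=\Gamma$. For $u\in[u_i,u_i']$ we have, on $I$,
$$\ln\frac{dP_u}{dP_{u_i}}=\text{const}-\frac{u^2-u_i^2}{u_i'^2-u_i^2}\,\Gamma q_i(V)+O(1),\tag{4.15}$$
where, for large $i$, the error bound does not depend on $\Gamma$. Under a) this is immediate. Under (4.14), $u\tau$ is bounded on $I$, so the local uniformity of (1.3) gives $\bar F(ue^T)\sim\bar F(u)e^{-u^2\tau^2/2}$, and (4.15) follows.

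Let $v_i$ be the first $u\in[u_i,u_i']$ with $P_u(I)=1/2$, and let $v_i=u_i'$ if there is none. By (4.15), the law of $V$ under $P_{v_i}$ gives each subinterval of $[0,1]$ a mass bounded away from zero. It gives $[-1,0]\cup[1,2]$ a vanishing mass.

By (4.13), this law is also within $o(1)$ of a uniform law on some interval, in Kolmogorov distance. That interval must converge to $[0,1]$. Thus $P_{v_i}(I)\to1$, and $v_i=u_i'$ for large $i$.

Consequently $V$ is asymptotically uniform on $[0,1]$ under both $P_{u_i}$ and $P_{u_i'}$. For large $\Gamma$ this contradicts (4.15). Case a) is proved.

*Step 3: the Hüsler–Reiss condition.* Assume b). By Step 2, $u(|A(u)|+B(u))\to\infty$. Then (4.13) implies $u^2T\to\infty$ in $P_u$-probability.

For $k>0$, let $\eta_k$ be the probability measure proportional to $e^{-kT}\eta$. The identity
$$\int_0^\infty u^{k-1}\bar F(ue^T)\,du=e^{-kT}\int_0^\infty x^{k-1}\bar F(x)\,dx$$
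represents $\eta_k$ as a mixture of the laws $P_{\mathcal U}$ with a random level $\mathcal U$. Here $\mathcal Ue^T$ has density proportional to $x^{k-1}\bar F(x)$. Since $\ln\bar F(x)\sim-x^2/2$ and $T\to t_0$ under $\eta_k$, we have $\mathcal U/\sqrt k\to e^{-t_0}$ in probability.

Hence $t(k)=\int T\,d\eta_k$ satisfies $kt(k)\to\infty$, while $t(k)\to t_0$. Choose $k_i$ to minimize $kt(k)$ on $[i,\infty)$. Put
$$t_i=t(k_i),\qquad h_i=\sqrt{t_i/k_i},\qquad V_i=(T-t_i)/h_i.$$
For $k\ge k_i$ we have $t_i-t(k)\le h_i^2(k-k_i)$. Thus, for $z\ge0$,
$$\ln\int e^{-zV_i}\,d\eta_{k_i}=\int_{k_i}^{k_i+z/h_i}(t_i-t(k))\,dk\le z^2/2.$$
The $V_i$ have mean zero under $\eta_{k_i}$, so they are tight. Along a subsequence, their Laplace transforms converge on $\operatorname{Re}z>0$ to an analytic function $\varphi$ that is positive on $(0,\infty)$.

Fix $z>0$ and take $k=k_i+z/h_i\sim k_i$. Under $\eta_k$, the variable $V_i$ converges to a law with characteristic function $\theta\mapsto\varphi(z-\mathrm i\theta)/\varphi(z)$. Since $h_i=o(t_i)$ and $|\tau|=\sqrt{e^{2T}-1}$, the mean value theorem gives
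$$\sqrt k\Bigl(|\tau|-\sqrt{e^{2t_i}-1}\Bigr)=cV_i+o_{\mathbb P}(1),\qquad c=\lim_{t\downarrow t_0}\frac{\sqrt t\,e^{2t}}{\sqrt{e^{2t}-1}}\in(0,\infty).\tag{4.16}$$

On the other hand, given $\mathcal U$, the variable $\sqrt k\,\tau$ is asymptotically uniform on an interval whose length tends in probability to $B_1=B_0e^{t_0}$. If $B_1=\infty$, this contradicts the tightness in (4.16).

If $B_1<\infty$, then $|A(\mathcal U)|/B(\mathcal U)\to\infty$, so the same description applies to $\sqrt k|\tau|$. It follows that $\int e^{2\pi\mathrm i\sqrt k|\tau|/B_1}d\eta_k\to0$. By (4.16),
$$\varphi(z-2\pi\mathrm ic/B_1)=0\qquad\text{for every }z>0.$$
This is impossible for a nonzero analytic function. $\square$

## Appendix

**Proof of Lemma 4.1.** Say that a measure $\mu'$ *fits at* $m$ if (4.7) holds with $\mu'$ in place of $\mu$. All error terms below are uniform in the auxiliary parameters. Fitting is preserved by:

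- multiplication by a positive constant or by a density $1+o(1)$;
- a change of $m$ by $o(1/\sigma)$;
- mixing measures that fit at the same point;
- adding a *negligible* measure $\mu''$, meaning that $\int(1+e^{-\sigma(y-m)})\,d\mu''=o(|\mu'|)$.

For $i\in\{j,j+1\}$, the law of $m+\zeta_i$ fits at $m$, by (4.1). Moreover,
$$Q(y)\le e^{-(y-s)^2/8}\ \text{ for all }y\ge1,\qquad Q(y)\sim e^{-(y-s_i)^2/2}\ \text{ for }|y-s|\le2\sigma^2.\tag{A.1}$$

Write $N=N_j$ and define
$$\nu^{(0)}=\mathbf 1\{|y-s|\le\sigma^{20}\}\,Q\Bigl(\nu-\sum_{l=1}^N\nu_{jl}\Bigr),\qquad\nu^{(l)}=e^{\sigma^{10}l^2}Q\,\nu_{jl}\quad(1\le l\le N).$$
On $\nu^{(l)}$ the mark $\xi_j$ equals $l\sigma^{-23}$. By (4.2) and (A.1), for $0\le l\le N$ and $|m-s_j|\le\sigma^2$,
$$|\nu^{(l)}|\ge\tfrac12,\qquad\int(1+e^{-\sigma(y-m)})\,d\nu^{(l)}\le e^{O(\sigma^3)}.\tag{A.2}$$

*Step 1: selection of $l$.* Let $d\in[-4,4]$ correspond to $r=\ln u$. Put
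$$v=\omega_j'\ln u,\qquad g_i=\omega_i\ln u,\qquad p=N\,\partial_vS(d,v),\qquad\chi=\chi(d,v).$$
Taylor's formula gives
$$2N\sigma^{33}\bigl(S(d,v+l\sigma^{-23})-S(d,v)\bigr)=2\sigma^{10}lp+O(\sigma^{-1}).$$
Also $\chi(d,v+l\sigma^{-23})=\chi+O(\sigma^{-19})$. Up to a constant factor and a density $1+o(1)$, the measure $\mu$ therefore equals
$$\sum_{l=0}^Ne^{-\sigma^{10}(l-p)^2}\,\kappa\,\nu^{(l)},\tag{A.3}$$
where
$$\kappa=\exp\bigl(-(1-\chi)\sigma_j^9\|g_j+\gamma_j\|-\chi\sigma_{j+1}^9\|g_{j+1}+\gamma_{j+1}\|\bigr)\in[e^{-\sigma^9},1].$$

Let $l_0\in\{0,\dots,N\}$ be nearest to $p$. If $|l-l_0|\ge2$, then $(l-p)^2-(l_0-p)^2\ge1$. By (A.2), the sum of these terms is negligible relative to the term $l_0$, because $Ne^{-\sigma^{10}+O(\sigma^3)}=o(e^{-\sigma^9})$.

If $p\ge2N$, the same argument removes every term except $l=N$. Under $\nu_{jN}$ the position is independent of the marks. By (A.1), its distribution under $\kappa\nu^{(N)}$ is proportional to the law of $s_j+\zeta_j$, up to a density $1+o(1)$. Thus $\mu$ fits at $s_j$.

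Otherwise (4.5) shows that $\kappa=\exp(-\sigma_i^9\|g_i+\gamma_i\|)$ for one $i\in\{j,j+1\}$. We shall prove that
$$\kappa\nu^{(l)}\text{ fits at }m_{jl}(g_i),\qquad0\le l\le N.\tag{A.4}$$
Consecutive points $m_{jl}(g_i)$ differ by at most $\sigma^{-2}$. So (A.4) implies the lemma with $m=m_{jl_0}(g_i)$.

*Step 2: disintegration by $\gamma_i$.* For $l\ge1$, the definition of $\nu_{jl}$ and (A.1) give
$$\nu^{(l)}=\int_{\mathbb T}\mu_\gamma\,d\gamma,$$
where $\mu_\gamma$ lives on $\{\gamma_i=\gamma\}$, has mass $1+o(1)$, and fits at $m_{jl}(\gamma)$. We claim that the part of $\nu^{(0)}$ coming from $\nu_0$ has such a representation too, with $l=0$ and $|\mu_\gamma|\ge e^{-\sigma^4}$.

Let $\zeta$ be the variable used to generate $\gamma_i$. Put $t=y-\zeta-s_i$ and $M(t)=\mathbb Ee^{t\zeta_i}$. On $|t|\le\sigma_i^2$, the joint measure of $(t,\zeta)$ under $Q\nu_0$ is
$$(1+o(1))\frac{e^{-(t+\zeta)^2/2+(t+\zeta)\zeta}}{M(t+\zeta)}\,dt\,\mathbb P\{\zeta_i\in d\zeta\}=(1+o(1))\frac{e^{-t^2/2}}{M(t)}\,dt\,\mathbb P\{\zeta_i\in d\zeta\}.$$
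Here we used that both $|\zeta|$ and the Lipschitz constant of $\ln M$ are at most $\sigma^{-1/2}$.

Since $s_i+t=m_{i0}(\gamma_i)$, this part of $\mu_\gamma$ fits at $m_{i0}(\gamma)=m_{j0}(\gamma)+O(\sigma^{-4})$. Its mass is $(2+o(1))\sigma_i^2e^{-t^2/2}/M(t)$. This is always at least $e^{-\sigma^4}$, and it is at least $1$ when $|t|\le1$.

By (A.1), the points with $|t|>\sigma_i^2$ contribute at most $e^{-\sigma^4/8+O(\sigma^3)}$ to the integral in (A.2). Their marks are spread uniformly over $\{\gamma:|m_{i0}(\gamma)-s_i|\le1\}$, a set of measure $\sigma_i^{-2}$. They are therefore negligible in every $\mu_\gamma$. This proves the claim.

*Step 3: selection of $\gamma_i$.* The function $m_{jl}$ is even and has Lipschitz constant at most $4\sigma^2$. Hence the measure
$$\int_{\|g_i+\gamma\|\le\sigma^{-4}}e^{-\sigma_i^9\|g_i+\gamma\|}\,\mu_\gamma\,d\gamma$$
fits at $m_{jl}(g_i)$. Its mass is at least $\sigma^{-9}e^{-\sigma^4}$ for large $u$.

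For all other $\gamma$ we have $\kappa\le e^{-\sigma^5}$, so their contribution is negligible by (A.2). When $l=0$, there remain the measures $\nu_{j'l'}$ with $j'\ne j$. By (4.2) and (A.1), they contribute at most $e^{-\sigma^{10}/2+O(\sigma^3)}$ to the integral in (A.2), which is also negligible. This proves (A.4) and the lemma. $\square$
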